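# JOIN-MEET AMBIGUITY ON SIMPLE POLYTOPES AND THE COMPLEXITY OF FINDING A SECOND PAIR OF COMPLEMENTARY VERTICES

Claude

*Autonomous unpublished manuscript*

A rival of two faces of a polytope is a pair of other faces with the same join, the same meet and the same dimensions. Bachem and Grötschel observed that the absence of a rival does not characterize adjacency in general. We show that two noncomparable faces of a simple polytope have a rival whenever they are not both facets of their join, and we ask how hard it is to find one from a rational inequality description, the dimension being part of the input. Unless both faces are vertices, polynomial time suffices. For two nonadjacent vertices the problem is PPAD-complete for joins of even dimension and PPA-complete for joins of odd dimension. Both hardness results hold for simple $d$-polytopes with $2d$ facets. As a consequence we obtain a corresponding dichotomy for finding a second Birch partition.

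*Key words:* Simple Polytopes, Adjacency, Face Lattice, Complementary Pivoting, PPA, PPAD.

## 1. Introduction

Bachem and Grötschel [1] proved that two different faces of equal dimension of a polytope are adjacent exactly when no two other noncomparable faces have the same join and meet. At the end of their Section 2 they consider requiring the second pair to have the same dimensions as the first. They discard this idea because of the two apexes of a triangular bipyramid.

The bipyramid is not simple. On simple polytopes the discarded concept works, with one exception (Theorem 2.4). A second pair of faces is then a certificate of nonadjacency. Since adjacency can be decided in polynomial time [1, Section 4], one may ask whether the certificate can also be found in polynomial time. It can, unless both faces are vertices. Our main result, Theorem 5.5, says that for two vertices the problem is **PPAD-complete for joins of even dimension and PPA-complete for joins of odd dimension**.

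The closest earlier work is that of Burton [4]. Call two vertices *complementary* if no facet contains both. By a pivoting argument of Lemke–Howson type, Burton showed that a simple polytope of dimension at least two cannot have exactly one complementary pair, and he derived an adjacency test for vertices. Related parity theorems are known for room partitions [6] and Birch partitions [9]. Végh and von Stengel [15] showed that unordered room partitions of an oriented complex can be given signs when the rooms have even size. Our existence and membership proofs for vertices adapt the arguments of [4] and [15].

The main contribution is hardness. Finding a second vertex incident with all colours, in a polytope with coloured facets, is PPAD-complete, and so is finding a second colourful simplex [10, 13]. Known PPA-complete problems without circuits in their input include necklace splitting, discrete ham sandwich [7], and finding a second Hamiltonian cycle in a graph with odd degrees [11]. We know of no earlier hardness result for Burton's problem, whose input is just a system of linear inequalities and two vertices. The difficulty is that both vertices must come from the same polytope and that the facets carry no colours.

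Section 2 uses only the face lattice, and Section 3 gives the upper bounds on complexity. In Section 4 we encode the standard complete problems in polytopes with labelled inequalities, and in Section 5 we remove the labels. An appendix lists the known facts that we use. We first fix some notation.

We write $P(A,b)=\{x\mid Ax\le b\}$, and $A_I$ for the matrix formed by the rows in a list $I$. The join and meet of faces are denoted by $F\vee G$ and $F\wedge G$, and $\operatorname{eq}(F)$ is the set of facets containing $F$. Two faces of equal dimension are *adjacent* if their join covers them and they cover their meet. A vertex is *simple* if it lies on exactly $\dim P$ facets, and $P$ is *simple* if all its vertices are.

A *rival* of two noncomparable faces $F,G$ is a pair of faces $F',G'\notin\{F,G\}$ with
$$F'\vee G'=F\vee G,\quad F'\wedge G'=F\wedge G,\quad \dim F'=\dim F,\quad \dim G'=\dim G.$$
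We study the following search problem.

**RIVAL.** Given rational $A,b$ such that $P=P(A,b)$ is a polytope, and two different nonadjacent vertices $u,v$, find a rival of $u,v$ or a nonsimple vertex of $P$.

The second kind of output makes a promise of simplicity unnecessary. We write $\mathrm{RIVAL}_{\rm even}$ and $\mathrm{RIVAL}_{\rm odd}$ for the restrictions according to the parity of $\dim(u\vee v)$.

## 2. Characterization of adjacency by means of rivals

Throughout this section $F$ and $G$ are noncomparable faces of a simple polytope $P$.

**Proposition 2.1.** *Let $F\wedge G\ne\emptyset$. If $F$ and $G$ are both facets of $F\vee G$, they are adjacent and have no rival. Otherwise they have a rival.*

**Proof.** The faces between $F\wedge G$ and $F\vee G$ form a Boolean lattice, in which $F$ and $G$ are complementary nonempty sets. In the first case both sets are singletons. In the second case we obtain a rival by exchanging an element of one set with an element of the other. ∎

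If $F\wedge G=\emptyset$, we replace $P$ by $F\vee G$ and put $d=\dim P$. Call a set of facets *consistent* if it has nonempty intersection. Under $\operatorname{eq}$, the nonempty faces of dimension $d-a$ correspond to the consistent sets of size $a$. Two nonempty faces have join $P$ and meet $\emptyset$ exactly when their sets are disjoint and have an inconsistent union. Counting the facets of a face gives
$$\text{a consistent set of size } a<d \text{ has at least } d-a+1 \text{ consistent one-element extensions.}\tag{2.1}$$

**Proposition 2.2.** *Let $F\wedge G=\emptyset$ and $F\vee G=P$. If $F,G$ are neither both facets nor both vertices, they have a rival.*

**Proof.** Let $I=\operatorname{eq}(F)$ and $J=\operatorname{eq}(G)$ have sizes $a\ge b$. Then $a\ge2$ and $b<d$.

Suppose that $a+b>d$. By (2.1) we can choose $i\in I$ and $i'\notin I$ with $I-i+i'$ consistent, and then $j'\notin J$, $j'\neq i'$, with $J+j'$ consistent. If $j'\in I$, take $i=j'$ instead and choose $i'$ anew. In either case $I'=I-i+i'$ does not contain $j'$. Put $J'=J+j'-j$, where $j=i'$ if $i'\in J$, and $j\in J$ is arbitrary otherwise.

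The sets $I',J'$ are disjoint, and their union is inconsistent because it has more than $d$ elements. Clearly $I'\ne I$ and $J'\ne J$. Any element of $I-i$ shows that $I'\ne J$ and $J'\ne I$.

Suppose that $a+b\le d$. Choose a minimal inconsistent set $Z\subseteq I\cup J$ and elements $i\in Z\cap I$, $j\in Z\cap J$. The sets
$$I'=(Z\cap I)-i+j,\qquad J'=(Z\cap J)-j+i$$
are consistent. Enlarge them, one element at a time, to disjoint consistent sets of sizes $a$ and $b$. By (2.1) there are at least $d-a-b+2\ge2$ choices at every step.

Since $j\in I'$, we have $I'\ne I$ and $J'\ne J$. An equality $I'=J$ or $J'=I$ requires $a=b\ge2$. In that case a set which needed no enlargement retains an original element, which excludes the equality. For a set which was enlarged, we avoid the equality in the last step. ∎

The next proof uses Burton's graph [4]. We add a short argument because a rival has to avoid both of the given vertices.

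**Proposition 2.3.** *Complementary vertices $u,v$ of a simple $d$-polytope, $d\ge2$, have a rival.*

**Proof.** Suppose first that no neighbour of either vertex shares a facet with the other vertex. Then each neighbour lies on exactly one facet outside $\operatorname{eq}(u)\cup\operatorname{eq}(v)$, its *new facet*. If all neighbours of $u$ had the same new facet, $P$ would be a simplex. But $P$ has at least $2d>d+1$ facets. Hence some neighbour of $u$ and some neighbour of $v$ have different new facets, and they form a rival.

Otherwise we may assume that a neighbour $v_1$ of $v$ shares a facet with $u$. Let $S$ be the set of the $2d-1$ facets containing $u$ or the edge $vv_1$. Define a graph $\Gamma$ whose nodes are the unordered pairs $\{p,q\}$ of vertices with $S\subseteq\operatorname{eq}(p)\cup\operatorname{eq}(q)$. Whenever $E=pp'$ is an edge and $q$ is a vertex such that $\operatorname{eq}(E)$ and $\operatorname{eq}(q)$ partition $S$, an arc $(E,q)$ joins $\{p,q\}$ and $\{p',q\}$.

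The two vertices of a node share at most one facet. If they share one, the node has degree two, since either vertex can leave that facet. If they share none, exactly one of their $2d$ facets lies outside $S$, and the node has degree one. So there is a complementary node other than $\{u,v\}$.

The only node containing $v$ is $\{u,v\}$. The only further node containing $u$ is $\{u,v_1\}$, which is not complementary. Thus every complementary node other than $\{u,v\}$ is a rival. ∎

**Theorem 2.4.** *Let $F,G$ be noncomparable faces of a simple polytope.*

(a) *If $F,G$ are not both facets of $F\vee G$, they have a rival.*

(b) *Suppose that $\dim F=\dim G$, and that $F,G$ are not disjoint facets of a join of dimension at least three. Then they are adjacent if and only if they have no rival.*

**Proof.** Part (a) combines the three propositions. For (b), by (a) and Proposition 2.1, it remains to consider disjoint facets of an edge or a polygon. The ends of an edge are adjacent and have no rival. Two disjoint sides of a polygon are not adjacent, and a rival is obtained by taking one side from each of the two paths between them. ∎

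**Example 2.5.** The two triangles of a triangular prism are nonadjacent and have no rival (cf. [4, Observation 2.5]). The exception in (b) is therefore needed.

## 3. Calculating a rival

By (A.1) we can compute $F\vee G$ and a nonredundant description of it. The proofs of Propositions 2.1 and 2.2 then need only polynomially many tests of linear feasibility. This gives

**Proposition 3.1.** *Let $P(A,b)$ be a rational simple polytope. Let $F,G$ be noncomparable faces, given by their tight inequalities, which are neither both vertices nor both facets of $F\vee G$. Then a rival can be found in polynomial time.*

For vertices we obtain the following weaker statement.

**Theorem 3.2.** *RIVAL belongs to PPA, and $\mathrm{RIVAL}_{\rm even}$ belongs to PPAD.*

**Proof.** Describe $u\vee v$ in its affine hull by a nonredundant system $Ax\le b$ in $d$ variables. A nonsimple vertex of this face is also nonsimple in $P$. Inspecting $u$, $v$ and their neighbours, we either find a solution or arrive at the graph $\Gamma$ of Proposition 2.3.

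Keep only the nodes consisting of simple vertices. Nodes can be recognized, and their neighbours computed, in polynomial time. The node $\{u,v\}$ has degree one. Every other node of degree one is a rival or is one pivot away from a nonsimple vertex. This proves membership in PPA.

For even $d$ we use signs as in [15]. Number the elements of $S$. For an arc $(E,q)$, list $\operatorname{eq}(E)$ as $I$ and $\operatorname{eq}(q)$ as $J$. Direct the arc along a vector $t$ parallel to $E$ for which
$$\operatorname{sign}(J,I)\cdot\det A_J\cdot\det\begin{pmatrix}A_I\\ t^{\mathsf T}\end{pmatrix}>0 .$$
This rule does not depend on the order within the lists.

Consider a node $\{p,q\}$ with common facet $c$, and now write $\operatorname{eq}(p)=(I,c)$ and $\operatorname{eq}(q)=(J,c)$. If $t$ points from $p$ along the edge leaving $c$, then $A_It=0$ and $A_ct<0$. So the last determinant above has the sign opposite to $\det A_{(I,c)}$. Hence the arc that moves $p$ leaves the node exactly when
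$$\operatorname{sign}(J,c,I)\cdot\det A_{(J,c)}\cdot\det A_{(I,c)}<0 .$$
For the arc that moves $q$, the list $(J,c,I)$ is replaced by $(I,c,J)$. These lists differ by $d-1$ transpositions. For even $d$, therefore, one arc enters the node and the other leaves it. ∎

## 4. Encoding parity arguments in labelled polytopes

A *formula* is a Boolean formula in conjunctive normal form in which no clause contains a variable twice. We use the same letter for a formula and its set of solutions.

**Definition 4.1.** Let $T,T'\subseteq\{0,1\}^r$ be formulas. A *step* from $T$ to $T'$ is a pair $(i,R)$ with the following properties.

- The set $R$ is empty, or is a subcube obtained by fixing some coordinates (possibly none) other than $i$.
- Both $T\cap R$ and $T'\cap R$ are invariant under changing coordinate $i$.

The *defects* of the step are the points of $(T\mathbin\triangle T')\setminus R$.

A *chain of width $r$* consists of formulas $T_0,\dots,T_n$ and steps $(i_j,R_j)$ from $T_{j-1}$ to $T_j$, where
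$$T_n=\{\mathbf 1-s\mid s\in T_0\}.\tag{4.1}$$
We write $(j,s)$ for a defect $s$ of step $j$. A defect $(l,s^*)$ is a *root* if $R_l=\emptyset$ and $T_l$ arises from $T_{l-1}$ by adding the clause that excludes only $s^*$. A *rooted chain* is a chain with a specified root.

Steps can be reversed, and two formulas for the same set are joined by a step without defects. For odd $r$, the identification (4.1) reverses the orientation of the cube. Nonorientability is also the source of PPA-hardness in [5, 8].

**Lemma 4.2.** *Let $W$ be a formula not involving the coordinates $b_1,b_2$, and let $\varphi,\psi$ each be a function of at most three of the other coordinates. Then $W\wedge(b_1=b_2=\varphi)$ and $W\wedge(b_1=b_2=\psi)$ are joined by a bounded number of steps without defects.*

**Proof.** Treat in turn the at most $64$ subcubes $Z$ obtained by fixing the arguments of $\varphi$ and $\psi$. If $\varphi=0$ and $\psi=1$ on $Z$, change the values allowed for $b_1b_2$ on $Z$ according to
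$$\{00\}\longrightarrow\{00,10,11\}\longrightarrow\{11\}.$$
The first step uses coordinate $b_2$ and $R=Z\cap\{b_1=1\}$. The second uses $b_1$ and $R=Z\cap\{b_2=0\}$. If $\varphi=1$ and $\psi=0$, reverse these steps. Every formula that occurs is $W$ together with a condition on at most eight coordinates. ∎

The problems LONELY and END OF LINE are recalled in (A.4). The writing and erasing of computations in the next proof is Bennett's device [3]. It is used in a similar way in [11, Lemma 1].

**Proposition 4.3.** *From an instance of LONELY one can construct in polynomial time a rooted chain of odd width in which every defect other than the root yields a solution. The same holds for END OF LINE with even width.*

**Proof.** Let $V=\{0,1\}^\nu$ be the ground set, ordered lexicographically. We define sets $U_0,U_1,U_2\subseteq\{0,1\}\times V$ and a bijection $\gamma:U_0\to U_1$ of the form $(\sigma,v)\mapsto(\sigma,\gamma_\sigma v)$.

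For LONELY, let $\gamma_0$ change the first bit and let $\gamma_1$ be the given involution. Put
$$U_0=\{(\sigma,v)\mid v<\gamma_\sigma v\},\qquad U_1=\{(\sigma,v)\mid v>\gamma_\sigma v\},$$
$$U_2=\{(1-\sigma,v)\mid(\sigma,v)\in U_0\}.$$
For END OF LINE, let $U_0$ consist of all $(\sigma,v)$ such that $v$ has a successor. Let $\gamma_0$ be the identity and $\gamma_1$ the successor map, and put $U_1=\gamma(U_0)$ and $U_2=\emptyset$.

Put $\kappa(v)=1$ if each of $U_1,U_2$ contains both or neither of $(0,v),(1,v)$, and $\kappa(v)=0$ otherwise. Fix a circuit of fan-in two with input $v$ that computes $\kappa(v)$. Let it also compute, for both values of $\sigma$, the membership of $(\sigma,v)$ in the three sets and its images under $\gamma$ and $\gamma^{-1}$, where these are defined. Let $\langle v\rangle$ consist of $v$ followed by all gate values in order of computation.

Our coordinates are $\sigma$ and two registers $X,Y$ of the length of $\langle v\rangle$. Each register bit is stored in two equal coordinates, so the width is odd. For $U\in\{U_0,U_1,U_2\}$ put
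$$U^X=\{(\sigma,\langle v\rangle,\mathbf 0)\},\qquad U^Y=\{(\sigma,\mathbf 0,\langle v\rangle)\},\qquad U^*=\{(\sigma,\mathbf 1-\langle v\rangle,\mathbf 1)\},$$
where $(\sigma,v)$ ranges over $U$. The gate equations give short formulas for these sets.

Starting from $U_0^X$, write $\langle\gamma_\sigma v\rangle$ into $Y$ from left to right. Each new bit depends on at most three coordinates already present, so Lemma 4.2 applies. We reach the set
$$\{(\sigma,\langle v\rangle,\langle\gamma_\sigma v\rangle)\mid(\sigma,v)\in U_0\}.$$
The same set is reached from $U_1^Y$ by writing into $X$. Thus $U_0^X$ and $U_1^Y$ are joined without defects. Likewise $U_2^Y$ and $U_2^*$ are joined through the set of all $(\sigma,\mathbf 1-\langle v\rangle,\langle v\rangle)$ with $(\sigma,v)\in U_2$.

From $U_1^Y$ to $U_2^Y$ make one step with coordinate $\sigma$, where $R$ fixes the value of the gate $\kappa$ in $Y$ to $1$. We determine its defects.

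For LONELY, let $a,b$ be the truth values of $v>\gamma_0v$ and $v>\gamma_1v$. If $\gamma_1v\ne v$, the pair $(0,v),(1,v)$ has membership pattern $(a,b)$ in $U_1$ and $(1-b,1-a)$ in $U_2$. Either $a=b$ and $\kappa(v)=1$, or the patterns agree, so there is no defect. If $\gamma_1v=v$, the patterns are $(a,0)$ and $(0,1-a)$, which gives exactly one defect. The resulting sequence from $U_0^X$ to $U_2^*$ satisfies (4.1).

For END OF LINE there is exactly one defect for each node whose indegree and outdegree differ, and there are no others. We stop at $U_2^Y=\emptyset$. We prefix a step from $\emptyset$ to $U_0^X$, with coordinate $\sigma$ and with $R$ the whole cube. Both ends are now empty, so (4.1) remains true when we add a coordinate fixed to zero. This makes the width even.

In both cases let $(l,s^*)$ be the defect belonging to $v=0$. Reversing the chain if necessary, assume $s^*\in T_{l-1}$. Insert after $T_{l-1}$ a step with $R=\emptyset$ which adds the clause excluding $s^*$. This creates the root and leaves the other defects unchanged. ∎

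Now fix a rooted chain. By repeating its last formula we may assume that $n\ge2$ is even. Put $k=n+1$ and $m=2k+1$. The position in the chain will be recorded in a polytope dual to a cyclic polytope. Let
$$\Lambda=\Big\{(\phi(1),\dots,\phi(m))\ \Big|\ \phi\in\mathbb R[t],\ \deg\phi\le k+1,\ \sum_{i=1}^m\phi(i)=1\Big\},\qquad B=\Lambda\cap\mathbb R^m_+ .$$
Then $\dim\Lambda=k+1$, and a point of $\Lambda$ has at most $k+1$ zero coordinates. We read coordinate indices modulo $m$.

For every $j$ there is a unique $c_j\in B$ with support $\{j,\dots,j+k-1\}$. Indeed, a polynomial of degree $k+1$ whose roots are the other indices has constant sign on this set. Either the roots are an even number of consecutive integers, or the set itself consists of consecutive integers.

The polynomials of degree at most $k+1$ with $k$ prescribed roots form a two-dimensional space. Hence the points of $B$ supported in $\{j,\dots,j+k\}$ form the segment $E_j=[c_j,c_{j+1}]$. Let $\mu$ be the smallest positive coordinate of the points $c_j$.

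For each triple $\{a,b,c\}$ of indices that meets every cyclic interval of length $k$, consider the inequality
$$x_a+x_b+x_c\ge\mu/2.\tag{4.2}$$
These inequalities are strict on every $E_j$.

**Lemma 4.4.** *If two points of $B$ have disjoint supports, one of them has $k+1$ zeros. If that point satisfies all inequalities (4.2), it equals some $c_j$, and the other point lies on $E_{j+k}$.*

**Proof.** The first statement follows from $m=2k+1$. Place the indices at the corners of a regular $m$-gon. A set of indices misses an interval of length $k$ exactly when its convex hull misses the centre. By Carathéodory's theorem, a set of $k+1$ zeros that is not a cyclic interval therefore contains a triple violating (4.2). So the point equals some $c_j$, and the other point is supported in $\{j+k,\dots,j+2k\}$. ∎

Define
$$\rho_j(x)=\frac2\mu\sum_{i\notin\{j,\dots,j+k-1\}}x_i,\qquad \pi_j(x)=\frac4{\mu^2}\sum_{i\notin\{j,\dots,j+k\}}x_i .$$
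The function $\rho_j$ vanishes at $c_j$ and has values in $[2,2/\mu]$ at the other $c_i$. The function $\pi_j$ vanishes on $E_j$ and is at least $4/\mu$ at the other $c_i$. Checking the endpoints of $E_j$, we obtain
$$\rho_j+\rho_{j+1}\ge2,\qquad\pi_{j-1}\ge2\rho_j,\qquad\pi_{j+1}\ge2\rho_{j+1}\qquad\text{on }E_j.\tag{4.3}$$

For a clause $C$, let $C(s)$ be the sum of its literals, written as $s_i$ or $1-s_i$. For $R_j\ne\emptyset$, let $\ell_j(s)$ be the sum of $s_i$ over the coordinates fixed to $0$ and of $1-s_i$ over those fixed to $1$. Let $Q\subseteq\Lambda\times\mathbb R^r$ be defined by the following labelled inequalities.

| Inequality | Label |
|---|---|
| $x_i\ge0$ | a label of its own |
| $s_i\ge0$ | a label of its own |
| $1-s_i\ge0$ | $i$ |
| *cut* $j$: $\ \ell_j(s)+\rho_j(x)\ge2/3$, for $1\le j\le n$ with $R_j\ne\emptyset$ | $i_j$ |
| $C(s)+\pi_j(x)\ge2/3$, for each clause $C$ of $T_j$, $0\le j\le n$ | $0$ |
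| the inequalities (4.2) | $0$ |

The ambient dimension is $D=k+1+r$, and there are $m+2r+1=2D$ labels. A *cover* is a pair of points of $Q$ such that every label has an inequality that is tight at one of the two points.

**Theorem 4.5.** *From every cover one can read off a defect in polynomial time. Exactly one unordered cover $\{p^*,q^*\}$ yields the root. At each of $p^*,q^*$ exactly $D$ inequalities are tight, and they are linearly independent.*

**Proof.** Let $p=(x,s)$ and $q=(x',s')$ be a cover. Then $x$ and $x'$ have disjoint supports. By Lemma 4.4 no inequality (4.2) is tight, and after exchanging $p$ and $q$ if necessary, $x\in E_j$ for some $0\le j\le n$.

Call a cut or clause *dormant* at a point if its term $\rho$ or $\pi$ exceeds $2/3$ there. It is then strictly satisfied. At $x$, only the cuts $j,j+1$ and the clauses of $T_{j-1},T_j,T_{j+1}$ can fail to be dormant, as far as these exist. For $x'$ there are three possibilities:

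- $x=c_0$ and $x'\in E_k$, where everything except the clauses of $T_n$ is dormant;
- $x=c_k$ and $x'\in E_{2k}$, where everything except the clauses of $T_0$ is dormant;
- $x'\in E_{k+1}\cup\dots\cup E_{2k-1}$, where everything is dormant.

In particular, no cut is tight at $q$.

Suppose that a cut $l\in\{j,j+1\}$ is tight at $p$. By (4.3) it is the only tight cut. For $i\ne i_l$ the covering condition forces $\{s_i,s_i'\}=\{0,1\}$. Thus $\ell_l(s)$ is a nonnegative integer, so $\ell_l(s)=0$ and $\rho_l(x)=2/3$. It follows that $x$ is not an endpoint of $E_j$, and everything is dormant at $x'$. By (4.3) the clauses of $T_{j\pm1}$ are dormant at $x$.

The point $s$ lies on an edge of the cube whose endpoints belong to $R_l$. Each clause of $T_j$ has value at least $2/3$ at $s$, hence at least $1/6$ at a nearest endpoint. That endpoint therefore belongs to $T_j$. Since $j\in\{l-1,l\}$, the definition of a step shows that the other endpoint does too. So $C(s)\ge1$ for every clause of $T_j$, and label $0$ is not covered. This is a contradiction.

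Hence no cut is tight, $s$ is a $0/1$-vector, and $s'=\mathbf 1-s$. Since $\pi_j(x)=0$, we have $s\in T_j$. By (4.1) and the three possibilities above, no clause is tight at $q$. So a clause $C$ of some $T_{j'}$ is tight at $p$. This means $C(s)=0$ and $\pi_{j'}(x)=2/3$, whence $j'=j\pm1$. Put $l=\max(j,j')$. By (4.3) we have $\rho_l(x)\le1/3$, so cut $l$, if present, gives $\ell_l(s)>0$. Thus $s\notin R_l$, and $(l,s)$ is a defect.

If this defect is the root $(l,s^*)$, then $j=l-1$. So $x$ is the unique point of $E_{l-1}$ with $\pi_l(x)=2/3$, and $x'=c_{l+k}$. Conversely, consider these points $p^*=(x,s^*)$ and $q^*=(x',\mathbf 1-s^*)$. There is no cut $l$, and by (4.3) cut $l-1$ and the clauses of $T_{l-2}$ are dormant at $x$. Hence both points lie in $Q$, and the added clause is the only tight cut or clause.

At $p^*$ this clause is tight together with $k$ inequalities of $B$ and $r$ inequalities of the cube. At $q^*$ there are $k+1$ tight inequalities of $B$ and $r$ of the cube. All labels are covered, and each set of $D$ equations has a unique solution. ∎

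## 5. Removing the labels

We must now replace all inequalities sharing a label by a single one. Write every inequality of $Q$ in the form "affine function $\ge0$". For each label $\lambda$, exactly one inequality $g_\lambda\ge0$ is tight at $p^*$ or $q^*$. We call it *principal*, and we call the other inequalities $f\ge0$ *secondary*. The principal inequalities include all those defining $B\times[0,1]^r$.

Each secondary inequality will be enforced by $m$ gadgets, each with two new variables and four inequalities. Gadget $i$ enforces it wherever $x_i=x_{i+1}=0$.

**5.1.** *Construction of an unlabelled polytope*

**(5.1.1)** Let $K\ge1$ bound all $|g_\lambda|$ and $|f|$ on $B\times[0,1]^r$. By (A.2), choose $0<\delta\le\mu/2$ with the following property: the inequalities that have slack at most $2\delta$ at a point of $Q$ are simultaneously tight at some point of $Q$.

**(5.1.2)** Let $N$ be $m$ times the number of secondary inequalities, and put $L=4K/\mu$. Choose $0<\varepsilon\le2\delta/(NL)$, subject to a further condition in Lemma 5.4 that does not involve $M$. Put
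$$M=\frac{L+3K/\varepsilon}{2\delta}.$$

**(5.1.3)** For each secondary $f$ and each $i$ modulo $m$, introduce two variables $\xi,\eta$. Omitting the subscripts $(f,i)$, define
$$h=\delta+(2K/\mu)\,x_{i+2},$$
$$y=Mx_i+2f-h-2\xi+\eta,\qquad z=Mx_{i+1}+2h-f+\xi-2\eta.$$
Impose the four inequalities $\xi,\eta,y,z\ge0$.

**(5.1.4)** For each label $\lambda$ impose
$$G_\lambda:=g_\lambda-\varepsilon\sum(\xi+\eta)\ge0,$$
where the sum runs over the gadgets of the secondary inequalities with label $\lambda$.

Let $P_0$ be the set defined by (5.1.3) and (5.1.4). It has $d=D+2N$ variables and $2d$ inequalities. Since $k$ is odd,
$$d\equiv r\pmod 2.\tag{5.1}$$
The *projection* $(x,s)$ of a point of $P_0$ lies in $B\times[0,1]^r$, and every gadget has $\xi+\eta\le K/\varepsilon$. So $P_0$ is bounded. We also have $\delta\le h\le3K/\mu$ and $f+h\le L$, and the identities
$$\begin{aligned}2y+z+3\xi&=M(2x_i+x_{i+1})+3f,\\ y+2z+3\eta&=M(x_i+2x_{i+1})+3h.\end{aligned}\tag{5.2}$$
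We call two points of $P_0$ *complementary* if each of its $2d$ inequalities is tight at one of them.

**Lemma 5.2.** *Complementary points $p,q\in P_0$ project into $Q$. If a secondary function $f$ exceeds $2\delta$ at both points, then every gadget of $f$ satisfies $\xi\le f$ and $\eta\le h$ at both points.*

**Proof.** Let $x,x'$ be the components of $p,q$ in $B$. The inequalities $x_i\ge0$ are unchanged in $P_0$, so $x$ and $x'$ have disjoint supports. By the first identity in (5.2), a point with two cyclically consecutive zero coordinates satisfies all secondary inequalities, and hence projects into $Q$.

One of $x,x'$ has $k+1$ zeros, and two of these are consecutive. Lemma 4.4 therefore applies. It shows that the other point has $k\ge3$ consecutive zeros, which proves the first statement.

Fix a gadget $(f,i)$. At a point of $P_0$ that projects into $Q$ and has $f>2\delta$, the following statements hold.

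(a) If $x_i\ge2\delta$, then $y>0$. If $x_{i+1}\ge2\delta$, then $z>0$.

(b) If $x\in E_{i-k}$, then $\xi>0$. If $x\in E_{i+1}$, then $\eta>0$.

(c) If $y=\xi=0$, then $z>0$ and $\eta\le h$. If $z=\eta=0$, then $y>0$ and $\xi\le f$.

(d) If $x_i=x_{i+1}=0$, then $\xi\le f$ and $\eta\le h$, with equality if $y=z=0$.

Statement (a) follows from the choice of $M$ and the bounds $0\le\xi,\eta\le K/\varepsilon$. For (b), on $E_{i-k}$ we have $x_{i+1}=x_{i+2}=0$, so $z\ge0$ gives $\xi\ge f-2\delta>0$. On $E_{i+1}$ we have $x_i=0$ and $x_{i+2}\ge\mu$, so $y\ge0$ gives $\eta\ge h-2f\ge\delta$. Statements (c) and (d) follow from (5.2) and the definitions of $y$ and $z$.

For some $j$, one of $x,x'$ lies on $E_j$ and the other equals $c_{j+k+1}$. Coordinates $i$ and $i+1$ are both at least $\mu$ on $E_j$ for $i-k+2\le j\le i-1$, and at $c_{j+k+1}$ for $i+2\le j\le i+k$. Four values of $j$ remain. Up to exchanging $p$ and $q$, we thus have three cases.

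*Case 1: $x_i,x_{i+1}\ge\mu$.* By (a), $y$ and $z$ are positive at $p$, so they vanish at $q$. By (d), $\xi=f>0$ and $\eta=h>0$ at $q$. Hence $\xi=\eta=0$ at $p$.

*Case 2: either $x\in E_{i-k+1}$ and $x'=c_{i+2}$, or $x=c_{i-k+1}$ and $x'\in E_{i+1}$.* By (a) and (b), $y(p)>0$ and $\eta(q)>0$. Hence $y(q)=\eta(p)=0$.

If $\xi(q)=0$, then (c) gives $z(q)>0$, so $z(p)=0$, and (c) yields the bounds at both points. If $\xi(q)>0$, then $\xi(p)=0$. Now (b) excludes $x=c_{i-k+1}$, so $x'=c_{i+2}$, and (d) yields the bounds at $q$.

*Case 3: either $x\in E_i$ and $x'=c_{i-k}$, or $x=c_{i+1}$ and $x'\in E_{i-k}$.* Here $z(p)>0$ and $\xi(q)>0$. Hence $z(q)=\xi(p)=0$.

If $\eta(q)=0$, then $y(q)>0$, so $y(p)=0$, and (c) applies at both points. If $\eta(q)>0$, then $\eta(p)=0$. Now (b) excludes $x=c_{i+1}$, so $x'=c_{i-k}$, and (d) applies at $q$. ∎

By (5.1.1), each of the two projections can be replaced by a point of $Q$ at which all its inequalities of slack at most $2\delta$ are tight. Such points can be found by linear programming. We call the resulting pair a *rounding* of $(p,q)$.

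**Corollary 5.3.** *Every rounding of a complementary pair is a cover.*

**Proof.** Fix a label $\lambda$, and suppose that all its secondary functions exceed $2\delta$ at both points. At a point where $G_\lambda=0$, Lemma 5.2 gives $g_\lambda\le\varepsilon NL\le2\delta$. So every label has an inequality of slack at most $2\delta$ at one of the projections. ∎

It remains to show that the root gives rise to exactly one complementary pair. Define a set $I$ of $d$ inequalities of $P_0$ as follows. It contains $G_\lambda\ge0$ whenever $g_\lambda(p^*)=0$. From each gadget it contains two inequalities, selected by the signs of $x_i,x_{i+1}$ at $p^*$ according to the table below. The last two columns give the solution of the two selected equations when the coordinates marked $0$ vanish.

| $x_i$ | $x_{i+1}$ | Selected | $\xi$ | $\eta$ |
|---|---|---|---|---|
| $+$ | $+$ | $\xi,\eta$ | $0$ | $0$ |
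| $0$ | $0$ | $y,z$ | $f$ | $h$ |
| $+$ | $0$ | $z,\eta$ | $f-2h$ | $0$ |
| $0$ | $+$ | $y,\xi$ | $0$ | $h-2f$ |

Define $J$ in the same way from $q^*$. The supports of $x$ at $p^*$ and $q^*$ are complementary cyclic intervals, so $I$ and $J$ partition the inequalities of $P_0$. For points of $B$ with these supports, the third row implies $x\in E_{i-k}$ and the fourth implies $x\in E_{i+1}$.

**Lemma 5.4.** (a) *If complementary points $p,q$ have the rounding $(p^*,q^*)$, their sets of tight inequalities are exactly $I$ and $J$.*

(b) *For a suitable $\varepsilon$, computable in polynomial time, $P_0$ has vertices whose sets of tight inequalities are exactly $I$ and $J$.*

**Proof.** (a) Every inequality of $Q$ that is not tight at $p^*$ has slack greater than $2\delta$ at $p$, and likewise for $q$. In particular Lemma 5.2 applies to every gadget. So $G_\lambda>2\delta-\varepsilon NL\ge0$ at $p$ whenever $g_\lambda(p^*)>0$, and likewise at $q$.

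The supports of $x$ at $p,q$ are disjoint and contain those at $p^*,q^*$. Hence they equal them, and all positive coordinates exceed $2\delta$. We now use statements (a), (b) and (d) from the proof of Lemma 5.2. In the first row of the table $y,z>0$, and consequently $\xi,\eta>0$ at the other point, which is in the second row. In the third row $y,\xi>0$, and in the fourth $z,\eta>0$.

Thus every inequality outside $I$ is strict at $p$, and every inequality outside $J$ is strict at $q$. Complementarity gives the claim.

(b) Regard the inequalities in $I$ as equations. They include $x_i=0$ for every zero coordinate of $x$ at $p^*$, so we can eliminate all $\xi,\eta$ by the table. There remain $D$ linear equations in $(x,s)$. These do not involve $M$, depend affinely on $\varepsilon$, and have the unique solution $p^*$ for $\varepsilon=0$.

Every inequality of $Q$ that is not tight at $p^*$ has slack greater than $2\delta$ there. This follows from (5.1.1), because the tight inequalities determine $p^*$. Moreover, the entries $f$, $h$, $f-2h$, $h-2f$ are positive at $p^*$ in the rows where they occur. Indeed, $h=\delta$ in the third row and $h\ge2K+\delta$ in the fourth.

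Choose $\varepsilon$ so small that the system stays nonsingular and all these strict inequalities persist at its solution. By Cramer's rule, polynomially many bits suffice. At the solution all $\xi,\eta$ are nonnegative, so all $g_\lambda$ are nonnegative and $(x,s)\in Q$. The table now gives $\xi+\eta\le L\le K/\varepsilon$. Hence the remaining $G_\lambda$ are positive, and the remaining $y,z$ are positive by the choice of $M$.

We have obtained a vertex with tight set $I$. The same argument applies to $J$. ∎

**Theorem 5.5.** *$\mathrm{RIVAL}_{\rm odd}$ is PPA-complete and $\mathrm{RIVAL}_{\rm even}$ is PPAD-complete. Both hardness statements hold even if $P$ is a simple $d$-polytope with exactly $2d$ facets and $u\vee v=P$.*

**Proof.** Membership is Theorem 3.2. For hardness, start with LONELY or END OF LINE, respectively. Construct the rooted chain of Proposition 4.3 and then $Q$ and $P_0$. All dimensions and encoding lengths are polynomial. By (5.1), $d$ is odd in the first case and even in the second.

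Perturb the right-hand sides of $P_0$ as in (A.3). We obtain a simple $d$-polytope $P$. By Lemma 5.4(b), it has vertices $u,v$ with tight sets $I,J$. Each of the $2d$ inequalities is tight at one of these two nondegenerate vertices, so the inequalities define distinct facets. Moreover $u\vee v=P$.

Since $P$ is simple, any solution of this instance is a rival. Its tight sets form a partition $\{I',J'\}\ne\{I,J\}$. By (A.3), $I'$ and $J'$ are feasible bases of $P_0$, and their basic solutions are complementary. By Corollary 5.3 a rounding of these points is a cover, and by Lemma 5.4(a) it differs from $\{p^*,q^*\}$. Theorem 4.5 gives a defect other than the root, and Proposition 4.3 turns it into a solution of the original instance. ∎

Thus, unless PPA equals PPAD, no polynomial-time rule can orient the paths of $\Gamma$ consistently in odd dimensions.

We close with a consequence for point sets. A *Birch partition* of $2n+2$ points in $\mathbb R^n$ divides them into two sets of size $n+1$, each containing the origin in its convex hull. Hell [9] proved that in general position the number of such partitions is even.

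**Corollary 5.6.** *Given $2n+2$ points in $\mathbb Q^n$, $n\ge1$, and a Birch partition, consider the problem of finding either another Birch partition or $n$ of the points whose convex hull contains the origin. With $n$ part of the input, this problem is PPA-complete for even $n$ and PPAD-complete for odd $n$.*

**Proof.** Let the points be $a_i$. Unless one of the given parts already supplies the second kind of output, both parts span simplices with the origin in their interiors. Then
$$\Big\{\lambda\ge0\ \Big|\ \sum\lambda_i=1,\ \sum\lambda_ia_i=0\Big\}$$
has dimension $d=n+1$ and $2d$ facets, and the partition gives two complementary simple vertices. A nonsimple vertex has at most $n$ positive coordinates. A rival consisting of simple vertices is another Birch partition. So the problem reduces to RIVAL in dimension $n+1$.

Conversely, the slack vectors of a polytope constructed in Theorem 5.5 form a set $\{\lambda\ge0\mid W\lambda=t\}$, where $W$ is a $(d,2d)$-matrix of rank $d$. Since this set is bounded, linear programming finds $c$ with $c^{\mathsf T}W>0$, and then also $c^{\mathsf T}t>0$. Scale $t$ and the columns of $W$ into the hyperplane $c^{\mathsf T}w=1$, and take $t$ as its origin.

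We obtain $2d$ points in dimension $n=d-1$. Every feasible $\lambda$ has at least $d$ positive coordinates, so no $n$ of the points contain the origin in their convex hull. The Birch partitions correspond exactly to the complementary pairs of vertices. ∎

## Appendix A

We collect the known results used above. All data are rational.

**(A.1)** The tight inequalities and the dimension of a face, joins and meets of faces, and a nonredundant description of a polyhedron can be computed in polynomial time [1, Sections 3 and 4].

**(A.2)** For a polytope $Q$ given by $t$ inequalities, Cramer's rule yields a number $\theta>0$, computable in polynomial time, such that every nonzero slack at a vertex is at least $\theta$. A sum of slacks attains its minimum at a vertex. Hence, if $2\delta t<\theta$, any set of inequalities having slack at most $2\delta$ at one point of $Q$ is simultaneously tight at some point of $Q$.

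**(A.3)** Let $P(A,b)\subseteq\mathbb R^d$ be a nonempty polytope. A *feasible basis* is a set of $d$ linearly independent inequalities that are tight at a point of the polytope. One can compute in polynomial time a vector $b'\ge b$ with the following properties (cf. [12]).

- At no point of $P(A,b')$ are more than $d$ inequalities tight.
- Every feasible basis for $b'$ is feasible for $b$.
- The basis of a vertex of $P(A,b)$ with exactly $d$ tight inequalities remains feasible for $b'$.

**(A.4)** In LONELY, a circuit describes an involution of $\{0,1\}^\nu$ that fixes $0$, and another fixed point is sought. This problem is PPA-complete [2].

In END OF LINE, successor and predecessor circuits describe a digraph on $\{0,1\}^\nu$ with all indegrees and outdegrees at most one. The node $0$ has a successor but no predecessor, and another node whose indegree and outdegree differ is sought. This problem defines PPAD, and its undirected version defines PPA [14].
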